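\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Robust Network Enhancement: Cost--Target Thresholds for Algorithms with an Integer Programming Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The box approximation of Rezaei and Wei solves robust lower-bound enhancement up to a target inflation of $1+\delta$, where $\delta$ bounds the relative utility deviations. We determine how far this factor can be reduced by polynomial-time algorithms that may call an integer programming solver and may spend $\beta$ times the optimal cost. Suppose that any set of edges may be enhanced and that $\gamma$ bounds the relative increments. For shortest paths and fixed $\beta,\gamma,\delta$, the optimal inflation is exactly $1+\min\{\delta,\gamma/\beta\}$ unless the polynomial hierarchy collapses: this factor is attained, and every smaller constant is $\Sigma_2^p$-hard. Spanning trees behave differently. With unrestricted increments, the box factor is optimal if and only if $\beta<2$, and in general we determine the optimal excess inflation within a factor of two. These lower bounds use series-parallel networks, overlapping utility budgets, and uncertain costs. For $\beta=1$ and unrestricted increments, they also hold with deterministic unit costs. The same constructions show, unconditionally, that cut generation needs $2^{m^{\Omega(1)}}$ iterations on $m$-edge networks to pass these lower bounds.
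\end{abstract}

\section{Introduction}

A network owner who upgrades a few links may want every route, or every spanning tree, to reach a prescribed utility afterwards. With known data, this is an interdiction problem, and integer programming is a standard way to solve it \cite{IW,WWP}. Rezaei and Wei \cite{RW} introduced a robust version, in which utilities and costs range over nonempty polytopes $\mathcal U,\mathcal C\subseteq\mathbb R^E_+$ given by rational inequalities. Let $\Omega$ be a family of structures on the edge set $E$, let $y_T$ be the indicator vector of $T\in\Omega$, and let $\hat u\ge0$ be the vector of increments. For an enhancement plan $x\in\{0,1\}^E$, write
\[
W(x,u):=\min_{T\in\Omega}\langle u+\hat u\cdot x,y_T\rangle,\qquad
w(x):=\min_{u\in\mathcal U}W(x,u),\qquad
C(x):=\max_{c\in\mathcal C}\langle c,x\rangle .
\]
Their \emph{robust lower-bound problem}, without side constraints on the plan, is
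\begin{equation}\label{eq:rlb}
z(r):=\min\bigl\{C(x)\mid x\in\{0,1\}^E,\ w(x)\ge r\bigr\}.
\end{equation}

They propose two methods. The first is exact and generates cuts. The second replaces $\mathcal U$ by its bounding box $[\underline u,\bar u]$. It returns a feasible plan of cost at most $z((1+\lambda_{\mathcal U})r)$, for an explicit $\lambda_{\mathcal U}$ that is at most $\delta$ whenever $\bar u\le(1+\delta)\underline u$. Since the box ignores all dependence between edges, it is natural to look for a method with a smaller inflation.

NP-hardness cannot settle whether such a method exists. The box problem is already an NP-hard interdiction problem, and both methods rely on a mixed-integer programming (MIP) solver. A meaningful lower bound must allow the competing method to use that solver as well. We therefore work in the following model, which also permits some overspending.

\begin{definition}[Solver-Based Approximation]
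A \emph{$(\beta,\kappa)$-algorithm} is a deterministic polynomial-time algorithm with an NP oracle that, whenever $z(\kappa r)<\infty$, returns a plan $x$ with $w(x)\ge r$ and $C(x)\le\beta z(\kappa r)$.
\end{definition}

The model includes every deterministic polynomial-time method that solves MIPs as subroutines. Throughout, $\beta,\kappa\ge1$ and $\delta,\gamma>0$ are fixed rationals, and instances satisfy
\begin{equation}\label{eq:param}
\underline u>0,\qquad \bar u\le(1+\delta)\underline u,\qquad \hat u\le\gamma\,\underline u .
\end{equation}
We write $\gamma=\infty$ when the last condition is dropped. Our results are listed below. Claims of optimality assume that the polynomial hierarchy does not collapse.

\begin{itemize}
\item For paths, the optimal inflation is exactly $1+\min\{\delta,\gamma/\beta\}$ (Theorem~\ref{thm:main}). Thus extra budget is of no use against the box guarantee until $\beta$ exceeds $\gamma/\delta$. For finite $\gamma$, hardness holds even when all edges have the same utility range and the same increment.

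\item For spanning trees, we give an algorithm with inflation $1+\delta/\phi(\beta)$ for arbitrary increments, where
\[
\phi(\beta):=\beta\bigl(1-(1-1/\beta)^{\lfloor\beta\rfloor}\bigr)
\]
(Theorem~\ref{thm:tree}). When $\gamma=\infty$, the box factor is optimal for every $\beta<2$, whereas $\beta=2$ already permits $1+2\delta/3$. For all parameters, the optimal value of $\kappa-1$ lies between $\min\{\delta,\gamma\}/\beta$ and twice this number.

\item For $\beta=1$ and $\gamma=\infty$, every constant inflation below $1+\delta$ is $\Sigma_2^p$-hard even with deterministic unit costs, for paths and for spanning trees (Theorem~\ref{thm:light}).

\item In each hard regime, there are instances on which $2^{m^{\Omega(1)}}$ rounds of cut generation are needed to attain the corresponding guarantee (Corollary~\ref{cor:cuts}). This requires no complexity assumption.
\end{itemize}

The hard networks are series-parallel multigraphs, and their utility sets are intersections of many budget constraints in the sense of \cite{BS}. We make no claim about the single-budget sets used in the experiments of \cite{RW}. Except in the third item, the hard instances have uncertain costs whose ranges start at zero. The upper-bound problem of \cite{RW} has a compact MIP formulation, so it is solved exactly in our model and is not discussed further.

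\subsection{Literature Review}

Three lines of work bear on these results.

\subsubsection{Approximation in Interdiction and Robust Optimization}

For deterministic spanning tree interdiction by edge deletion, Linhares and Swamy \cite{LS} give a $4$-approximation, which Luo et al.\ \cite{LWWY} improve to $2+\eps$. Lee \cite{Lee} proves bicriteria hardness for shortest path interdiction under the Unique Games Conjecture. Bilinear separation problems related to the evaluation of $w(x)$ occur in two-stage robust covering, where Feige et al.\ \cite{FJMM} prove hardness and El Housni et al.\ \cite{EFG} give LP-based approximations. These results concern computation without an oracle and do not restrict solver-based methods. To our knowledge, the box bound is the best earlier guarantee for~\eqref{eq:rlb} under general polyhedral uncertainty.

\subsubsection{Hardness Beyond NP}

Gr\"une and Wulf \cite{GW} prove $\Sigma_2^p$-completeness of interdiction for many NP-complete follower problems. Boggio Tomasaz et al.\ \cite{BCCH} obtain it for shortest paths with an additional fortification level. Poss et al.\ \cite{PKGH} classify general robust programs. In their classification, two-stage problems with an integer first stage, polyhedral uncertainty, and continuous recourse are $\Sigma_2^p$-complete. These statements concern exact solution.

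Umans \cite{Um} develops codes from dispersers to prove $\Sigma_2^p$-hardness of approximation. The closest precedent for our thresholds is due to Mossel and Umans \cite{MU}: approximating the VC dimension of a succinct set system is $\Sigma_3^p$-hard below factor two and lies in AM at factor two. Our use of list decoding follows these two papers.

\subsubsection{Proof Techniques}

Our main tool, Lemma~\ref{lem:sim}, shows that continuous budget constraints can imitate any family of choices with an NP description. It is an analogue, for polytopes, of the decodable PCPs of Dinur and Harsha \cite{DH}. Its proof combines PCPs of proximity \cite{BGHSV,DR}, the conflict graph of Feige et al.\ \cite{FGLSS}, and a conditioning argument of the kind used in \cite{FK,BRS}. The spanning tree algorithm uses the round-or-cut method \cite{CFLP} and the supermodularity that underlies \cite{LS}.

\medskip
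Section~\ref{sec:alg} presents the algorithms. Section~\ref{sec:sim} proves the simulation lemma, and Section~\ref{sec:hard} uses it to build hard networks. Section~\ref{sec:thr} derives the thresholds, and Section~\ref{sec:concl} lists open questions.

\paragraph{Notation.}
We set $m:=|E|$ and identify plans with edge sets. The symbol $\cdot$ is the componentwise product, $\xi(K):=\sum_{e\in K}\xi_e$, and $\E_t$ is a uniform average over $t$. A maximum over an empty set is zero. A \emph{subdistribution} is a nonnegative measure of total mass at most one. ``Paths'' means paths between two given terminals, and a \emph{bundle} is a set of parallel edges. We assume that membership in $\Omega$ and minimization of nonnegative weights over $\Omega$ take polynomial time.

\section{Approximations with a Cost Allowance}\label{sec:alg}

By~\eqref{eq:param}, every plan $x$ and every $u\in\mathcal U$ satisfy
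\begin{equation}\label{eq:box}
W(x,\underline u)\le w(x)\le W(x,u)\le(1+\delta)W(x,\underline u).
\end{equation}
The \emph{box plan} minimizes $C(x)$ subject to $W(x,\underline u)\ge r$. An NP oracle suffices to compute it, so~\eqref{eq:box} recovers the $(1,1+\delta)$-guarantee of \cite{RW}. This section gives two ways to trade cost for a smaller inflation. Both use the polynomial equivalence of exact separation and optimization for rational polyhedra of polynomially bounded facet complexity \cite[Chapter~6]{GLS}.

\subsection{General Structures}

The first method is ordinary threshold rounding.

\begin{proposition}\label{prop:round}
For $\gamma<\infty$, there is a $(\beta,1+\gamma/\beta)$-algorithm for every family $\Omega$.
\end{proposition}

\begin{proof}
Let $\kappa=1+\gamma/\beta$. Minimize $C(\bar x)$ over $\bar x\in[0,1]^E$ subject to
\[
\langle u+\hat u\cdot\bar x,y_T\rangle\ge\kappa r\qquad\forall T\in\Omega,\ u\in\ext(\mathcal U).
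\]
In epigraph form, this is a linear program whose violated constraints can be found with an NP oracle. Its value is at most $z(\kappa r)$. Let $x_e=1$ exactly when $\bar x_e\ge1/\beta$. Then $x\le\beta\bar x$, so $C(x)\le\beta z(\kappa r)$. Moreover, $\hat u_e\bar x_e\le\hat u_ex_e+(\gamma/\beta)u_e$ for every $u\in\mathcal U$. Hence $u+\hat u\cdot\bar x\le\kappa(u+\hat u\cdot x)$, which gives $w(x)\ge r$.
\end{proof}

\subsection{Spanning Trees}

Rounding can fail when large increments receive small fractional values. For spanning trees, such a failure implies that a union of a few cheap plans has a large utility. Note that $\phi(\beta)=\sum_{j=0}^{\lfloor\beta\rfloor-1}(1-1/\beta)^j$.

\begin{lemma}\label{lem:union}
Let $\Omega$ be the family of spanning trees, fix $u\in\mathcal U$ and $H\subseteq E$, and let $f(X):=W(X,u)$. Let $X_1,\dots,X_L$, with $L=\lfloor\beta\rfloor$, be independent random plans such that $f(X_j)\ge R$ always holds and $\Pr[e\in X_j]\le1/\beta$ for all $e\notin H$. Then
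\[
\E f(X_1\cup\dots\cup X_L)\ge R+(\phi(\beta)-1)(R-f(H)).
\]
\end{lemma}

\begin{proof}
Let $E_\theta(X)$ be the set of edges of weight at most $\theta$ under plan $X$, and let $\rk$ be the graphic rank function. The greedy algorithm gives $f(X)=\int_0^\infty(\rk E-\rk E_\theta(X))\,d\theta$. The map $X\mapsto E_\theta(X)$ exchanges unions and intersections, so $f$ is nondecreasing and supermodular.

Fix $1\le j<L$, let $U=X_1\cup\dots\cup X_j$, and condition on $X_{j+1}=X$. Add the edges of $X\setminus H$ to $X\cap H$ in a fixed order, and let $d_e\ge0$ be the increase of $f$ when $e$ is added. These increases sum to $f(X)-f(X\cap H)\ge R-f(H)$. Monotonicity and supermodularity give
\[
f(X\cap U)\le f(X\cap H)+\sum_{e\in(X\setminus H)\cap U}d_e .
\]
Therefore
\[
f(U\cup X)-f(U)\ge f(X)-f(X\cap U)\ge\sum_{e\in(X\setminus H)\setminus U}d_e .
\]
Each $e\notin H$ avoids $U$ with probability at least $(1-1/\beta)^j$. The expected increase is thus at least $(1-1/\beta)^j(R-f(H))$. Summing over $j$ and using $f(X_1)\ge R$ proves the claim.
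\end{proof}

We want to apply the lemma when $H$ is the rounded plan and $u$ is its worst scenario. These objects depend on the distribution of the plans, which in turn depends on $u$. The ellipsoid method resolves this dependence.

\begin{theorem}\label{thm:tree}
For spanning trees and arbitrary increments, there is a $(\beta,1+\delta/\phi(\beta))$-algorithm.
\end{theorem}

\begin{proof}
Let $R=(1+\delta/\phi(\beta))r$. For a budget $B$ and a scenario $u$, define
\begin{align*}
\mathcal P_B&:=\operatorname{conv}\{x\in\{0,1\}^E\mid C(x)\le B,\ w(x)\ge R\},\\
\mathcal P_B(u)&:=\operatorname{conv}\{x\in\{0,1\}^E\mid C(x)\le B,\ W(x,u)\ge R\}\supseteq\mathcal P_B .
\end{align*}
With an NP oracle we can optimize over $\mathcal P_B(u)$, and hence separate from it.

Given $\bar x\in[0,1]^E$, let $H=\{e\mid\bar x_e\ge1/\beta\}$, and use the oracle to find $u\in\ext(\mathcal U)$ with $W(H,u)=w(H)$. Suppose that $\bar x\in\mathcal P_B(u)$. We claim that $H$ or the box plan is feasible for target $r$ and costs at most $\beta B$.

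Convexity of $C$ gives $C(H)\le\beta C(\bar x)\le\beta B$, so we may assume $w(H)<r$. Sample $\lfloor\beta\rfloor$ plans independently from a convex decomposition of $\bar x$ in $\mathcal P_B(u)$. By Lemma~\ref{lem:union}, some outcome has a union $U$ with
\[
W(U,u)\ge R+(\phi(\beta)-1)(R-r)=(1+\delta)r .
\]
Then $W(U,\underline u)\ge r$ by~\eqref{eq:box}, and $C(U)\le\beta B$. The box plan costs no more than $U$, which proves the claim.

To test a budget $B$, run the ellipsoid algorithm for finding a point in the $0$--$1$ polytope $\mathcal P_B$. Answer a query outside the cube with a violated bound. For any other query $\bar x$, compute $H$ and $u$ as above. If $\bar x\in\mathcal P_B(u)$, stop with the plan supplied by the claim. Otherwise return an inequality separating $\bar x$ from $\mathcal P_B(u)$. Until we stop, all answers are valid separations from $\mathcal P_B$. If the ellipsoid algorithm outputs a point, submit it as a last query. Every point of $\mathcal P_B$ causes a stop, so the test succeeds whenever $B\ge z(R)$.

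Finally, bisect on $[-1,C(E)]$, keeping a failed lower endpoint and a successful upper endpoint. The lower endpoint stays below $z(R)$. All plan costs are rationals of polynomial encoding length, so after polynomially many steps the last successful plan costs at most $\beta z(R)$.
\end{proof}

The proof applies without change to the bases of a matroid with a polynomial-time independence test.

\section{Simulation by Budget Constraints}\label{sec:sim}

For the lower bounds, we want an adversary who may lower utilities only by committing to a word from a prescribed set $\mathcal Z$. A polytope always allows mixtures of such commitments. This section builds a polytope that allows almost nothing more, provided that only the largest deviation in each bundle counts. We use the following form of the existence of PCPs of proximity.

\begin{fact}[\cite{BGHSV,DR}]\label{fact:pcp}
Given a Boolean circuit on variables $Y$, one can construct in polynomial time a list of constraints, each on a constant number of variables from $Y$ and from a set of auxiliary Boolean variables, with the following properties. The length of the list is a power of two. Every input accepted by the circuit extends to an assignment satisfying all constraints. If an assignment satisfies more than half of the constraints, then its restriction to $Y$ is within relative Hamming distance $1/20$ of an accepted input.
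\end{fact}

\begin{lemma}[Simulation]\label{lem:sim}
Fix $\eps\in(0,1)$. Let $I$ and $\Sigma$ be explicitly listed sets, let $\Psi$ be a circuit, and let $\mathcal Z=\{\zeta\in\Sigma^I\mid\exists\omega:\Psi(\zeta,\omega)=1\}$. In polynomial time one can construct a set $\mathcal T$ with $|\mathcal T|\ge1/\eps$, a set $F$ partitioned into possibly empty classes $F_{i,\sigma,t}$ indexed by $I\times\Sigma\times\mathcal T$, and a polytope
\[
\Xi=\{\xi\in[0,1]^F\mid\xi(K)\le1\ \ \forall K\in\mathcal K\}
\]
such that $g_{i,\sigma,t}(\xi):=\max_{e\in F_{i,\sigma,t}}\xi_e$ has the following properties.
\begin{enumerate}
\item[(a)] For each $\zeta\in\mathcal Z$, some $\xi\in\Xi$ has $g_{i,\zeta_i,t}(\xi)=1$ for all $i$ and $t$.
\item[(b)] For each $\xi\in\Xi$, there is a subdistribution $\nu$ on $\mathcal Z$ such that
\[
\E_t\max_{\sigma\in S}g_{i,\sigma,t}(\xi)\le\nu\{\zeta_i\in S\}+\eps\qquad\forall i\in I,\ S\subseteq\Sigma .
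\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $1/\eps$ is an integer. Set $\tau=\eps/2$ and $\ell=80/\tau^3$.

\emph{Construction.}
Encode the pairs $(\zeta,\omega)$ by an explicit binary linear code of polynomial length and relative distance at least $1/3$, such as a Reed--Solomon code concatenated with a Hadamard code. Regard the set $Y$ of code positions as Boolean variables. A codeword is \emph{valid} if $\Psi$ accepts the pair it encodes.

For each $(i,\sigma)$, apply Fact~\ref{fact:pcp} to a circuit accepting the valid codewords with $\zeta_i=\sigma$. These lists share $Y$ and have separate auxiliary variables. By repeating lists, we give them a common length $M$. For each $i$, add a \emph{selector} variable with values in $\Sigma$. A \emph{label} is a partial assignment to all these variables. Two labels \emph{conflict} if they give different values to some variable.

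A test $t\in\mathcal T$ consists of a level $j\in\{0,\dots,\ell-1\}$ and pairs $(v_1,\pi_1),\dots,(v_\ell,\pi_\ell)\in Y\times[M]$. The class $F_{i,\sigma,t}$ has one element for each label that
\begin{itemize}
\item assigns exactly the selector of $i$, the variables $v_1,\dots,v_j$, and the variables of constraints $\pi_1,\dots,\pi_j$ of list $(i,\sigma)$; and
\item sets the selector to $\sigma$ and satisfies these $j$ constraints.
\end{itemize}
Let $\mathcal K$ consist of all sets of at most $1/\tau+1$ elements whose labels conflict pairwise. Since $\ell$ and $\tau$ are constants, the construction takes polynomial time. Also $|\mathcal T|\ge\ell\ge1/\eps$.

For (a), take a valid codeword for $\zeta$, set the selectors according to $\zeta$, satisfy all lists $(i,\zeta_i)$, and set the remaining variables arbitrarily. Let $\xi$ be the indicator vector of the elements whose labels agree with this assignment. No two of them conflict, so $\xi\in\Xi$, and each $F_{i,\zeta_i,t}$ contains one of them.

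\emph{A mass function on labels.}
For (b), fix $\xi\in\Xi$ and call an element \emph{heavy} if $\xi_e\ge\tau$. A pairwise conflicting set $K$ of heavy elements has at most $1/\tau$ members, since any $1/\tau+1$ of them would violate a budget. Hence $\xi(K)\le1$. For a label $A$, let $\mu(A)\in[0,1]$ be the maximum of $\xi(K)$ over such sets whose labels all extend $A$. Taking unions of maximizing sets shows that
\begin{equation}\label{eq:super}
\mu(A_1)+\dots+\mu(A_d)\le\mu(A)
\end{equation}
whenever $A_1,\dots,A_d$ are pairwise conflicting extensions of $A$. In particular, extending a label never increases its mass.

\emph{Most tests are stable.}
Fix $i$. For a sequence of $\ell$ pairs and $0\le j\le\ell$, let $\mathcal A_j$ be the family of level-$j$ labels described above, taken over all $\sigma$. Let $\mathcal B_j$ be the family of all assignments to $\{v_1,\dots,v_j\}$. Each family is pairwise conflicting. A member at level $j+1$ is a \emph{child} of the unique member of the same type at level $j$ that it extends. For a member $A$ at level $j<\ell$, define
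\[
\loss(A):=\E_{(v_{j+1},\pi_{j+1})}\Bigl[\mu(A)-\max_{A'\text{ child of }A}\mu(A')\Bigr].
\]
By~\eqref{eq:super}, the squared masses of the children sum to at most $\mu(A)\max_{A'}\mu(A')$. Averaging over sequences gives
\[
\E\sum_{A\in\mathcal A_j}\mu(A)\loss(A)\le
\E\sum_{A\in\mathcal A_j}\mu(A)^2-\E\sum_{A\in\mathcal A_{j+1}}\mu(A)^2,
\]
and the same holds for $\mathcal B_j$. The sums of squares lie in $[0,1]$, so telescoping yields
\[
\E_t\sum_{A\in\mathcal A_j\cup\mathcal B_j}\mu(A)\loss(A)\le2/\ell .
\]
Call $t$ \emph{stable} if every $A\in\mathcal A_j\cup\mathcal B_j$ with $\mu(A)\ge\tau$ has $\loss(A)\le\tau/40$. By Markov's inequality, the fraction of unstable tests is at most $80/(\tau^2\ell)=\tau$.

\emph{Rounding a label.}
For a label $A$ and a Boolean variable $v$, let $\rho_A(v)$ be the value $b$ that maximizes the mass of $A$ extended by $v=b$. An inconsistent extension has mass zero, and ties go to $b=0$.

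Suppose that $t$ is stable, $A\in\mathcal A_j\cup\mathcal B_j$, and $\mu(A)\ge\tau$. Call a child $A'$ \emph{dominant} if $\mu(A')>\mu(A)-\tau/2$. By Markov's inequality, a dominant child exists for at least $19/20$ of the choices of the next pair. If it sets $v=b$, then by~\eqref{eq:super} the extension of $A$ by $v=b$ has mass above $\tau/2$, and the extension by $v=1-b$ has mass below $\tau/2$. Thus $\rho_A$ agrees with every dominant child of $A$.

\emph{Decoding.}
Let $t$ be stable, and let $e\in F_{i,\sigma,t}$ be heavy with label $A$. Let $A_0\in\mathcal B_j$ be the restriction of $A$, so that $\mu(A_0)\ge\mu(A)\ge\xi_e\ge\tau$. Children of $A$ satisfy the next constraint. Hence $\rho_A$ satisfies at least $19/20$ of list $(i,\sigma)$. By Fact~\ref{fact:pcp}, $\rho_A|_Y$ is within distance $1/20$ of a valid codeword with $\zeta_i=\sigma$.

For at least $9/10$ of the next pairs, both $A$ and $A_0$ have dominant children. These children extend $A_0$, and their masses sum to more than $\tau/2+\mu(A_0)-\tau/2=\mu(A_0)$. By~\eqref{eq:super} they do not conflict, so they agree on $v_{j+1}$. It follows that $\rho_A$ and $\rho_{A_0}$ agree on at least $9/10$ of $Y$. Thus $\rho_{A_0}|_Y$ is within distance $3/20<1/6$ of the same codeword.

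Say that a label $A_0$ \emph{decodes to} $\zeta$ if $\rho_{A_0}|_Y$ is at distance less than $1/6$ from a valid codeword for $\zeta$. By the code distance, there is at most one such $\zeta$. Define
\[
\nu(\zeta):=\E_t\sum_{A_0\in\mathcal B_j:\ A_0\text{ decodes to }\zeta}\mu(A_0).
\]
This is a subdistribution by~\eqref{eq:super}, and it does not depend on $i$. We have shown that, for every stable $t$,
\[
\max_{\sigma\in S}g_{i,\sigma,t}(\xi)\le\tau+
\sum_{\substack{A_0\in\mathcal B_j:\ A_0\text{ decodes to}\\ \text{some }\zeta\text{ with }\zeta_i\in S}}\mu(A_0).
\]
Unstable tests add at most $\tau$ to the average, which proves (b).
\end{proof}

The fact that one subdistribution serves all coordinates is what lets us impose a global condition on the adversary in the next section.

\section{Hardness of Robust Lower-Bound Enhancement}\label{sec:hard}

We prove hardness of the following decision problem for three families of networks.

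\begin{definition}[Gap Problem]
Given an instance, a target $r$, and a budget $B$, the problem $\mathrm{Gap}(\beta,\kappa)$ is to distinguish $z(\kappa r)\le B$ from $z(r)>\beta B$.
\end{definition}

\subsection{Reduction via Admissible Sets}

Let $\Phi(a,b)$ be a Boolean formula with $a\in\{0,1\}^n$. Call $a$ \emph{refuted} if $\Phi(a,b)=1$ for some $b$. Deciding whether an unrefuted $a$ exists is $\Sigma_2^p$-complete \cite{St}. Our plans will encode the strings $a$. The adversary will be able to harm an encoded plan only by refuting its string.

\begin{fact}[\cite{Su,GS}]\label{fact:list}
Given $N$ points in $\F_q^2$, the polynomials of degree less than $n$ that pass through more than $2\sqrt{nN}$ of them can be listed deterministically in time polynomial in $n$, $N$, and $q$.
\end{fact}

Fix positive integers $h$ and $1/\eps$. Choose a prime $q\ge4nh/\eps^2$ with $q=O(n)$, and let $\F=\{0,\dots,q-1\}$ be the corresponding field. Let $f_a$ be the polynomial with coefficient vector $a$. For $Z\subseteq\F^2$, define
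\[
\mathcal L(Z):=\{a\in\{0,1\}^n\mid(i,f_a(i))\in Z\text{ for more than }\eps q\text{ values of }i\}.
\]

\begin{definition}[Admissible Set]
A set $Z\subseteq\F^2$ is \emph{admissible} if $|Z|\le hq$ and every $a\in\mathcal L(Z)$ is refuted.
\end{definition}

Since $2\sqrt{nhq}\le\eps q$, Fact~\ref{fact:list} computes $\mathcal L(Z)$ whenever $|Z|\le hq$. Admissibility therefore has a polynomial certificate, consisting of one refutation for each listed string. The empty set is always admissible. For a subdistribution $\nu$ on admissible sets, let $\nu_a:=\nu\{a\in\mathcal L(Z)\}$. Then $\nu_a=0$ for unrefuted $a$, and for every $a$,
\begin{equation}\label{eq:agree}
\E_i\,\nu\{(i,f_a(i))\in Z\}\le\eps+\nu_a .
\end{equation}

Each construction will provide numbers $k,B>0$, a constant $\Delta$ independent of $\eps$, and plans $x^a$ of cost at most $B$, with two properties.
\begin{enumerate}
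\item[(P1)] For each $u\in\mathcal U$, there is a subdistribution $\nu$ on admissible sets such that, for all $a$,
\[
W(x^a,u)\ge k\bigl(1+\Delta-\delta(3\eps+\nu_a)\bigr).
\]
\item[(P2)] If every $a$ is refuted, then every plan of cost at most $\beta B$ has $w(x)\le k(1+2\eps)$.
\end{enumerate}

\begin{lemma}\label{lem:gap}
If such a polynomial-time construction exists for arbitrarily small $\eps$, then $\mathrm{Gap}(\beta,\kappa)$ is $\Sigma_2^p$-hard for every $\kappa<1+\Delta$.
\end{lemma}

\begin{proof}
Set $r=k(1+3\eps)$, and choose $\eps$ so small that
\begin{equation}\label{eq:eps}
\kappa r\le k(1+\Delta-4\delta\eps).
\end{equation}
If $a$ is unrefuted, (P1) gives $w(x^a)\ge\kappa r$. If every $a$ is refuted, (P2) gives $z(r)>\beta B$.
\end{proof}

All our utility sets have the form
\begin{equation}\label{eq:U}
u_e=\underline u_e\bigl(1+\delta(1-\xi_e)\bigr),\qquad\xi\in[0,1]^E,
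\end{equation}
with budget constraints on $\xi$. Elements of $F$ from Lemma~\ref{lem:sim} become edges and keep their budgets, with unused elements fixed at zero. Other edges are unconstrained unless stated otherwise. Every budget is at least one, so $\mathcal U$ is full-dimensional and $\bar u=(1+\delta)\underline u$.

Each network consists of $q$ subnetworks, called \emph{rows}, followed in series by $q$ single edges $o_i$, $i\in\F$. Each edge $e$ in a row has a \emph{tag} $S_e\subseteq\F$. The plan $x^a$ enhances the edges of row $i$ whose tags contain $f_a(i)$, for every $i$. The cost set is
\begin{equation}\label{eq:C}
\mathcal C:=\Bigl\{c\in[0,\beta+1]^E\Bigm|
\sum_{e\text{ in row }i:\ j\in S_e}c_e\le c_{o_i}\ \ \forall i,j\in\F,\quad\sum_ic_{o_i}\le1\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:cost}
Under~\eqref{eq:C}, each $x^a$ costs at most one. If $C(x)\le\beta$, then for each row there is $\eta\in\mathbb R_+^{\F}$ with $\eta(\F)\le\beta$ and $\eta(S_e)\ge1$ for every enhanced edge $e$ of that row.
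\end{lemma}

\begin{proof}
We have $\langle c,x^a\rangle\le\sum_ic_{o_i}\le1$. Now let $C(x)\le\beta$, and let $X$ be the set of enhanced edges in row $i$. Their tags are nonempty, since an edge with an empty tag can cost $\beta+1$. Consider maximizing $c(X)$ over $c\in\mathbb R_+^X$ subject to $\sum_{e\in X:\,j\in S_e}c_e\le1$ for all $j$. Every feasible point extends to a point of $\mathcal C$ by setting $c_{o_i}=1$ and all other coordinates to zero. The maximum is therefore at most $\beta$, and an optimal dual solution is the required $\eta$.
\end{proof}

\subsection{Networks with Identical Edges}

The first two networks are built from the same classes of edges. In one, a path must keep a single choice throughout a row. In the other, a spanning tree may change its choice at every bundle.

\begin{theorem}\label{thm:ident}
Let $\gamma<\infty$. The problem $\mathrm{Gap}(\beta,\kappa)$ is $\Sigma_2^p$-hard
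\begin{enumerate}
\item[(i)] for paths, if $\kappa<1+\min\{\delta,\gamma/\beta\}$;
\item[(ii)] for spanning trees, if $\kappa<1+\min\{\delta,\gamma\}/\beta$.
\end{enumerate}
Both claims hold on series-parallel multigraphs with costs~\eqref{eq:C} in which every edge has utility range $[1,1+\delta]$ and increment $\gamma$.
\end{theorem}

\begin{proof}
Choose positive integers $s<h$ with $p:=s/h<1/\beta$. Set $\Delta=\min\{\delta,\gamma p\}$ in case (i) and $\Delta=p\min\{\delta,\gamma\}$ in case (ii). Take $p$ close enough to $1/\beta$ that $\kappa<1+\Delta$.

\emph{Tags.}
Let $\Sigma$ be the family of sets $D\subseteq\F$ with $|D|<h$. For $l\in[h]$, let $J_l(D)$ consist of the elements of $\F\setminus D$ that exceed exactly $l-1$ elements of $D$. These possibly empty intervals partition $\F\setminus D$. With indices modulo $h$, let
\[
S_l(D):=J_l(D)\cup\dots\cup J_{l+s-1}(D).
\]
An element outside $D$ lies in exactly a fraction $p$ of the sets $S_l(D)$. An element of $D$ lies in none.

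Apply Lemma~\ref{lem:sim} with accuracy $\eps/(1+\gamma)$ and $I=\F\times[h]$. The words in $\mathcal Z$ are given by $\zeta_{(i,l)}=Z_i$, where $Z$ is admissible and each section $Z_i:=\{j\mid(i,j)\in Z\}$ lies in $\Sigma$. We identify such a word with $Z$. The elements of $F_{(i,l),D,t}$ become edges of row $i$ with tag $S_l(D)$. Set $k=qh|\mathcal T|$ and $B=1$.

\emph{Networks.}
In case (i), row $i$ consists of parallel \emph{routes}, one for each $D\in\Sigma$. Route $D$ is the series composition of the bundles $F_{(i,l),D,t}$ over all $(l,t)$. We omit routes that have an empty bundle. In case (ii), row $i$ is the series composition of the bundles $\bigcup_DF_{(i,l),D,t}$ over all $(l,t)$. Both networks are connected, by Lemma~\ref{lem:sim}(a) applied to $Z=\emptyset$.

\emph{Property (P2).}
Let $C(x)\le\beta$, fix a row $i$, and take $\eta$ from Lemma~\ref{lem:cost}. Scan $\F$ in increasing order while growing an interval. Whenever adding the next element would raise the $\eta$-mass of the interval above $\beta/h$, put that element in $D_i$ and start a new interval after it. Each such step consumes mass greater than $\beta/h$, so $|D_i|<h$. Moreover, $\eta(S_l(D_i))\le s\beta/h<1$ for every $l$. Hence no edge in any class $F_{(i,l),D_i,t}$ is enhanced.

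If every $a$ is refuted, the set with sections $D_i$ is admissible. Lemma~\ref{lem:sim}(a) gives a scenario in which each of these $k$ classes has an edge of weight one. Set $\xi_{o_i}=1$ for all $i$. The chosen edges and the edges $o_i$ form a path in case (i) and a spanning tree in case (ii). Their total weight is at most $k+(1+\gamma)q\le k(1+\eps)$.

\emph{Property (P1) in case (i).}
Fix a scenario and take $\nu$ from Lemma~\ref{lem:sim}(b). Fix $a$ and $i$, and write $j=f_a(i)$ and $\theta_i=\nu\{(i,j)\in Z\}$. If $j\notin D$, then $x^a$ fully enhances a fraction $p$ of the bundles of route $D$. Every traversal of that route has average edge weight at least $1+\gamma p$. If $j\in D$, the average is at least
\[
1+\delta-\delta\,\E_{l,t}\,g_{(i,l),D,t}\ge1+\delta-\delta\bigl(\eps+\nu\{Z_i=D\}\bigr)\ge1+\delta-\delta(\eps+\theta_i).
\]
In either case it is at least $1+\Delta-\delta(\eps+\theta_i)$. Averaging over $i$ and using~\eqref{eq:agree} proves (P1).

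\emph{Property (P1) in case (ii).}
Keep the same notation and let $d=\min\{\delta,\gamma\}$. An enhanced edge weighs at least $1+d$, and any other edge weighs at least $1+d(1-\xi_e)$. The lightest edge in bundle $(l,t)$ of row $i$ therefore weighs at least
\[
1+d-d\max_{D:\ j\notin S_l(D)}g_{(i,l),D,t}.
\]
By Lemma~\ref{lem:sim}(b), the average of this maximum over $(l,t)$ is at most
\[
\eps+\E_l\,\nu\{j\notin S_l(Z_i)\}\le\eps+1-p+\theta_i .
\]
The average weight is thus at least $1+dp-\delta(\eps+\theta_i)$, and~\eqref{eq:agree} again gives (P1). Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\subsection{Networks with Unrestricted Increments}

Large increments allow a stronger bound for spanning trees, and they make cost uncertainty unnecessary when $\beta=1$.

\begin{theorem}\label{thm:light}
Let $\gamma=\infty$ and $\kappa<1+\delta$. For paths and for spanning trees in a series composition of bundles, $\mathrm{Gap}(\beta,\kappa)$ is $\Sigma_2^p$-hard
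\begin{enumerate}
\item[(i)] for every $\beta<2$, with costs~\eqref{eq:C};
\item[(ii)] for $\beta=1$, with deterministic unit costs.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=1/\eps$ and $\Delta=\delta$. Apply Lemma~\ref{lem:sim} with $I=\F^2$ and $\Sigma=\{0,1\}$, taking $\mathcal Z$ to be the indicator vectors of admissible sets. Row $i$ has one bundle for each $(j,t)\in\F\times\mathcal T$, and these bundles are placed in series. End-to-end paths and spanning trees then coincide.

Bundle $(i,j,t)$ consists of $F_{(i,j),1,t}$, one \emph{spare} edge, and one \emph{light} edge. The light edge has $\underline u_e=\eps/q$, increment $1+\delta$, and tag $\{j\}$. All other edges have $\underline u_e=1$ and increment zero, and those in rows have empty tags. For each $(i,j)$, add the budget constraint that the values $\xi_e$ of its spare edges sum to at most $\eps|\mathcal T|$.

Set $k=q|\mathcal T|$. The plan $x^a$ enhances exactly $k$ edges. Take $B=1$ in case (i) and $B=k$ in case (ii).

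For (P1), fix a scenario, take $\nu$ from Lemma~\ref{lem:sim}(b), and let $j=f_a(i)$. Under $x^a$, every edge of bundle $(i,j,t)$ weighs at least $1+\delta-\delta(g_{(i,j),1,t}+\xi_e)$, where $e$ is its spare edge. The average of this bound over $t$ is at least $1+\delta-\delta(2\eps+\nu\{(i,j)\in Z\})$. We sum over $i$, apply~\eqref{eq:agree}, and discard the other bundles.

For (P2), observe that a plan of cost at most $\beta B$ enhances at most $k$ light edges. This is immediate in case (ii). In case (i), Lemma~\ref{lem:cost} and $\beta<2$ show that the enhanced light edges of a row all have the same tag.

Let $Z$ be the set of pairs $(i,j)$ with more than $\eps|\mathcal T|$ enhanced light edges. Then $|Z|\le hq$, so $Z$ is admissible if every $a$ is refuted. Lemma~\ref{lem:sim}(a) supplies an edge of weight one in every bundle with $(i,j)\in Z$. In every other bundle whose light edge is enhanced, set $\xi_e=1$ on the spare edge; this respects the added budgets. Finally, set $\xi_e=1$ on all light edges and all edges $o_i$. In this scenario, some structure has weight at most
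\[
k+q^2|\mathcal T|\,\eps/q+q\le k(1+2\eps).
\]
Lemma~\ref{lem:gap} now applies.
\end{proof}

For $\kappa\ge1+\delta$, the gap problem is decided by the NP question of whether some plan has $C(x)\le B$ and $W(x,\underline u)\ge r$. Thus, in the settings of Theorem~\ref{thm:light}, the complexity changes from $\Sigma_2^p$-hard to NP exactly at the box factor.

\section{Approximation Thresholds}\label{sec:thr}

Let $\kappa_{\rm path}$ and $\kappa_{\rm tree}$ be the infima of the values $\kappa$ for which a $(\beta,\kappa)$-algorithm exists on all path instances and all spanning tree instances satisfying~\eqref{eq:param}, respectively. The preceding sections combine as follows.

\begin{theorem}\label{thm:main}
Suppose $\Sigma_2^p\ne\mathrm P^{\mathrm{NP}}$. For all fixed $\beta\ge1$, $\delta>0$, and $0<\gamma\le\infty$,
\[
\kappa_{\rm path}=1+\min\Bigl\{\delta,\frac\gamma\beta\Bigr\}
\]
and
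\[
\frac{\min\{\delta,\gamma\}}{\beta}\le\kappa_{\rm tree}-1\le
\min\Bigl\{\frac{\delta}{\phi(\beta)},\frac\gamma\beta\Bigr\}\le\frac{2\min\{\delta,\gamma\}}{\beta}.
\]
The first two bounds for trees coincide if $\beta=1$ or $\gamma\le\delta$. If $\gamma=\infty$, then $\kappa_{\rm tree}=1+\delta$ for $\beta<2$, and $\kappa_{\rm tree}\le1+2\delta/3$ for $\beta\ge2$.
\end{theorem}

\begin{proof}
A $(\beta,\kappa)$-algorithm decides $\mathrm{Gap}(\beta,\kappa)$ in polynomial time with an NP oracle. Indeed, run it up to its time bound and check whether its output has $C(x)\le\beta B$ and $w(x)\ge r$. The lower bounds therefore follow from Theorems~\ref{thm:ident} and~\ref{thm:light}. When $\gamma=\infty$, apply Theorem~\ref{thm:ident} with increment $\beta\delta$.

The upper bounds follow from~\eqref{eq:box}, Proposition~\ref{prop:round}, and Theorem~\ref{thm:tree}. With $L=\lfloor\beta\rfloor$, we have $(1-1/\beta)^L\le(L/(L+1))^L\le1/2$, so $\phi(\beta)\ge\beta/2$. Also $\phi(1)=1$, and $\phi(\beta)\ge2-1/\beta\ge3/2$ for $\beta\ge2$.
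\end{proof}

All edges of our hard instances have relative deviation exactly $\delta$, so the parameter of \cite{RW} equals $\lambda_{\mathcal U}=\delta(m-1)/m$. Under the assumption of Theorem~\ref{thm:main}, no solver-based method with $\beta=1$ can therefore replace $1+\lambda_{\mathcal U}$ by $1+\theta\lambda_{\mathcal U}$ for a fixed $\theta<1$.

\begin{example}
Let $\delta=0.05$ and $\gamma=0.2$. For paths, the box factor $1.05$ is optimal for every $\beta\le4$, and the optimal factor at $\beta=8$ is $1.025$. For spanning trees, the optimal factor is $1.05$ at $\beta=1$. It lies between $1.025$ and $1.034$ at $\beta=2$, and between $1.0125$ and $1.019$ at $\beta=4$.
\hfill$\triangle$
\end{example}

For methods that generate scenarios, the complexity assumption can be removed.

\begin{corollary}\label{cor:cuts}
In each setting of Theorems~\ref{thm:ident} and~\ref{thm:light}, there are $\theta>0$ and arbitrarily large instances with $\beta B<z(r)\le z(\kappa r)<\infty$ and the following property. For every set of at most $2^{m^\theta}$ scenarios from $\mathcal U$, some plan of cost at most $B$ has $W(x,u)\ge\kappa r$ in all of them.
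\end{corollary}

\begin{proof}
Take $\Phi\equiv1$. Every $a$ is refuted, so $z(r)>\beta B$. Enhancing all edges gives utility at least $(1+\gamma)k$ in Theorem~\ref{thm:ident} and at least $qk$ in Theorem~\ref{thm:light}. Hence $z(\kappa r)<\infty$ for large $n$.

Let $\Lambda=n^{O(1)}$ bound the list sizes of admissible sets. For each scenario, the subdistribution in (P1) has $\sum_a\nu_a\le\Lambda$, so at most $\Lambda/\eps$ strings have $\nu_a>\eps$. Given fewer than $\eps2^n/\Lambda$ scenarios, some $a$ has $\nu_a\le\eps$ for all of them. By (P1) and~\eqref{eq:eps}, $x^a$ is the required plan. The claim follows since $m=n^{O(1)}$.
\end{proof}

Suppose that the cut-generation algorithm of \cite{RW} is run on these instances with target $\kappa r$. During its first $2^{m^\theta}$ iterations, every optimal master solution costs at most $B$ and so misses even the smaller target $r$. This remains true if each iteration adds the constraints of all structures for its new scenario.

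\section{Conclusion}\label{sec:concl}

Unless the polynomial hierarchy collapses, a polynomial number of MIP solves cannot improve the worst-case inflation $1+\delta$ of the box approximation without more budget or a restriction on the instances. For paths under polyhedral utility and cost uncertainty, we have determined the exact tradeoff between budget, increment size, and inflation. For spanning trees with unrestricted increments, the first improvement appears exactly when the budget doubles.

Two questions remain open. The first is the exact value of $\kappa_{\rm tree}$ in the regimes where our bounds differ. The second is the threshold for deterministic costs when $\beta>1$ or the increments are bounded, since our lower bounds in those cases rely on the cost set~\eqref{eq:C}.

\end{document}
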